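# Kernel renormalisation as a long-lived state of Langevin training in deep networks of proportional width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel renormalisation predicts the test error of a Bayesian neural network from an action with one order parameter per layer, when the number of examples $P$ is proportional to the width $N$. It was proposed as a description of equilibrium. We prove that it describes training, even where it fails at equilibrium. We consider fully-connected networks of any fixed depth with a smooth, bounded, odd activation, trained from the prior by continuous-time Langevin dynamics at fixed positive temperature. The examples are i.i.d., with arbitrary bounded labels and with symmetric, concentrated, unit-norm inputs of dimension proportional to $N$. At every value of $P/N$ we show that: (i) on a time scale independent of $N$, the order parameters nearly solve the saddle-point equations of an explicit action, and the test error is that of the corresponding kernel; (ii) if the solution reached is a non-degenerate minimum, the network stays there until time $e^{cN}$; (iii) the posterior is reached by time $e^{CN}$. For every depth we exhibit a task on which, at large $P/N$, the network does no better than a linear predictor on this plateau and has nearly zero test error at equilibrium.

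## I. Introduction

An infinitely wide Bayesian network is a Gaussian process [1]. This description is no longer adequate when the load $\alpha=P/N$ is of order one. For deep linear networks the correction is known: the kernel is multiplied by scalars that depend on the training set [2–4]. Pacelli et al. [5] extended this picture to non-linear networks. They derived an effective action, conjectured that it is exact for one hidden layer, proposed an approximation for deeper networks, and compared their predictions with Langevin simulations. They also asked how far the analysis extends beyond equilibrium.

The equilibrium theory has since been examined from several sides. A different ansatz for deep networks was developed in Ref. [6]. When the labels come from a random teacher matched to the prior, the network is equivalent to a noisy linear model, as conjectured in Ref. [7] and proved in Ref. [8]. For other labels, replica calculations and simulations indicate that a few hidden units *condense* at large load, so that kernel renormalisation ceases to describe the posterior [9]. The transition is of first order, like those studied in Ref. [10], and finite chains can remain on a metastable branch near it [9]. Escape from metastable states has also been proposed as a mechanism for delayed generalisation [11].

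This leaves open which state training produces. Dynamical mean-field theory concerns bounded times [12]. Work on sampling has mostly relied on large width or on specially designed samplers [13]. We know of no theorem that follows a non-linear network at arbitrary proportional load over times that grow with its size.

Here we give one, for any depth and under assumptions (A1)–(A3) below. The network relaxes in bounded time towards the critical points of an action. Around each non-degenerate minimum, a free-energy barrier of order $N$ prevents condensation, however large the load. For one hidden layer the action is that of Ref. [5]. For deeper networks it differs from those of Refs. [5,6].

The proof uses several known ideas. Small entropy production as a substitute for mixing comes from hydrodynamic limits and from sampling theory [14,15]. The separation of slow and fast variables follows Ref. [16]. We interpolate with Stein kernels [17], and we split the activation into a linear part and a remainder as in Refs. [7,8]. Two observations make these tools work together. First, once one backward vector per layer is fixed, the regularised energy is effectively convex in all remaining weights at the points that training visits. Second, the error of the Gaussian equivalence is of higher order in the size of a condensate than its entropic cost.

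*Problem setting.* The network has $L$ hidden layers of width $N$, inputs $x\in\mathbb R^{N_0}$, and weights $\theta=(W_1,\dots,W_L,v)$:

$$h^1=W_1x,\qquad \phi^\ell=\sigma(h^\ell),\qquad h^{\ell+1}=\frac{W_{\ell+1}\phi^\ell}{\sqrt N},\qquad f_\theta(x)=\frac{v\cdot\phi^L}{\sqrt N}.$$

The prior $\gamma$ is standard Gaussian. With $\beta=1/T$, the energy and the dynamics are

$$U(\theta)=\frac\beta2\sum_{\mu=1}^P\big(y_\mu-f_\theta(x_\mu)\big)^2,\qquad d\theta_t=-(\theta_t+\nabla U(\theta_t))\,dt+\sqrt2\,dB_t,\qquad\theta_0\sim\gamma. \tag{1}$$

This is the small-step limit of the algorithm used in Ref. [5], with unit prior precisions and rescaled time. The measure $m=e^{-U}\gamma$ is invariant, and its normalisation is the posterior. The test error is $\epsilon_g(\theta)=\mathbb E_{x,y}(y-f_\theta(x))^2$. Throughout we assume:

- **(A1)** $L$ and $T>0$ are fixed. As $N\to\infty$, the ratios $P/N$ and $N_0/N$ stay in a compact subset of $(0,\infty)$.
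- **(A2)** $\sigma\not\equiv0$ is smooth and odd. It is bounded, and so are its first three derivatives. Examples are erf and tanh.
- **(A3)** The examples are i.i.d., with $|y|\le y_{\max}$, $|x|=1$, and $x$ distributed as $-x$. Every 1-Lipschitz $F$ satisfies $\mathbb P(|F(x)-\mathbb EF|>s)\le2e^{-c_0N_0s^2}$, with $c_0>0$ fixed.

The labels may depend on the inputs in any way.

## II. Results

### A. Effective action for deep networks

Propagate the readout backwards through the weights, ignoring the activation:

$$b^L=v,\qquad b^{\ell-1}=\frac{W_\ell^\top b^\ell}{\sqrt N},\qquad q_\ell=\frac{|b^\ell|^2}{N},\qquad q_{L+1}=1.$$

The order parameters are the observables $Q_\ell(\theta)=q_\ell/q_{\ell+1}$, for $\ell=1,\dots,L$.

Let $g$ denote a standard Gaussian variable or vector. Put $s_1=1$ and

$$s_{\ell+1}=\mathbb E\,\sigma(\sqrt{s_\ell}g)^2,\qquad\kappa_\ell=\mathbb E\,\sigma'(\sqrt{s_\ell}g),\qquad\nu_\ell=s_{\ell+1}-\kappa_\ell^2s_\ell>0.$$

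Let $X$ have rows $x_\mu$, let $\mathsf C=XX^\top$, and let $\mathbf y$ be the vector of labels. The renormalised kernel $K=K_L$ is defined by

$$K_0=\mathsf C,\qquad K_\ell=Q_\ell\,(\kappa_\ell^2K_{\ell-1}+\nu_\ell\mathbb 1). \tag{2}$$

It has the form $K=A(Q)\mathsf C+B(Q)\mathbb 1$. The action is

$$S(Q)=\sum_{\ell=1}^L(Q_\ell-1-\log Q_\ell)+\frac1N\operatorname{Tr}\log(\mathbb 1+\beta K)+\frac1N\mathbf y^\top(T+K)^{-1}\mathbf y. \tag{3}$$

The predicted test error is $\bar\epsilon_g(Q)=\mathbb E_{x,y}[(y-\Gamma(x))^2+\Sigma^2(x)]$, where

$$\Gamma(x)=A\,(Xx)^\top(T+K)^{-1}\mathbf y,\qquad\Sigma^2(x)=A+B-A^2(Xx)^\top(T+K)^{-1}Xx. \tag{4}$$

For $L=1$, the off-diagonal entries of the infinite-width kernel are $\kappa_1^2\mathsf C_{\mu\nu}+O(|\mathsf C_{\mu\nu}|^3)$. Under (A3) that kernel is therefore within $o(1)$ of $\kappa_1^2\mathsf C+\nu_1\mathbb 1$ in operator norm. Equations (3) and (4) then reduce to those of Ref. [5], where our $Q_1$ is called $\bar Q$.

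For $L\ge2$, Ref. [5] applies the non-linear kernel map to the renormalised kernel of the previous layer, and the ansatz of Ref. [6] rescales the infinite-width kernel as a whole. In (2) the coefficients $\kappa_\ell,\nu_\ell$ keep their prior values, and $Q_\ell$ rescales only what has been generated up to layer $\ell$.

### B. Relaxation to the renormalised kernel and its lifetime

Write $DS=(Q_\ell\,\partial S/\partial Q_\ell)_\ell$. Call $Q^*$ *$\Delta$-stable* if $S(Q)\ge S(Q^*)+\Delta|Q-Q^*|^2$ whenever $|Q-Q^*|\le\Delta$. Call $\theta$ *$\eta$-close to $Q^*$* if

$$|Q(\theta)-Q^*|\le\eta\qquad\text{and}\qquad|\epsilon_g(\theta)-\bar\epsilon_g(Q^*)|\le\eta.$$

The last part of the theorem uses a single-well condition on the explicit function (3).

- **(SW)** There is $\Delta>0$ such that, with probability tending to one, $S$ has a $\Delta$-stable point $Q^*$ and $|DS(Q)|\ge\Delta\min(1,|Q-Q^*|)$ for all $Q$.

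**Theorem 1.** *Assume (A1)–(A3) and fix $\eta,\Delta>0$. There are $C,c,\eta'>0$ such that the following holds for every $t_0\ge1$, with $t_*$ uniform on $[0,t_0]$ and independent of everything else.*

*(i) Except with probability $C/t_0+o(1)$, the vector $Q=Q(\theta_{t_*})$ satisfies $|DS(Q)|\le\eta$ and $|\epsilon_g(\theta_{t_*})-\bar\epsilon_g(Q)|\le\eta$.*

*(ii) Except with probability $C/t_0+o(1)$, if $Q(\theta_{t_*})$ is within $\eta'$ of a $\Delta$-stable point $Q^*$, then $\theta_t$ is $\eta$-close to $Q^*$ for all $t\in[t_*,e^{cN}]$.*

*(iii) If (SW) holds with this $\Delta$, then for every sequence $t_N\to\infty$,*

$$\mathbb P\big(\theta_t\text{ is }\eta\text{-close to }Q^*\text{ for all }t\in[t_N,e^{cN}]\big)\to1.$$

Probabilities refer to the data, the initialisation and the noise. The conclusions concern a single trajectory, and neither the load nor $\beta$ needs to be small.

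**Proposition 1.** *Under (A1)–(A3), condition (SW) holds in each of the following cases.*

*(a) One hidden layer, any load, low temperature: $T\le\min(\nu_1/2,\ \mathbb Ey^2/4\omega^2)$, where the constant $\omega$ bounds $1+\kappa_1^2\|\mathsf C\|/\nu_1$ with probability tending to one.*

*(b) Any depth and temperature, and a load below a threshold that depends only on $\sigma$, $L$ and $y_{\max}$.*

*(c) Any depth and load, $x$ uniform on the sphere, and $y=g_*(\sqrt{N_0}\,u\cdot x)$ with $|u|=1$. Here $g_*$ is continuous, $g_*^2\le T$ and $\mathbb E[g\,g_*(g)]=0$.*

### C. Exponentially delayed equilibrium

The exponential time scale in Theorem 1 cannot be improved in general.

**Theorem 2.** *(i) Under (A1)–(A3) there is $C$ such that, with probability tending to one over the data, the law of $\theta_t$ is within $o(1)$ of the posterior in total variation for all $t\ge e^{CN}$.*

*(ii) Let $\sigma$ be erf or tanh, $N_0=N$ and $P=\lfloor\alpha N\rfloor$. Let $x$ be uniform on the sphere and $y=g_*(\sqrt N\,u\cdot x)$ with $|u|=1$. Consider either of the following tasks:*

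- *$L$ is arbitrary, $T=1$, and $g_*(\xi)=c_1\sigma^{\circ L}(\xi)+c_2\sigma^{\circ L}(2\xi)$, where $(c_1,c_2)\ne0$ is chosen so that $\mathbb E[g\,g_*(g)]=0$ and $|g_*|\le1$;*
- *$L=1$, $T=\alpha^{-3}$, and $g_*=\sigma$.*

*Let $\epsilon_{\rm lin}=\mathbb Eg_*(g)^2-(\mathbb E\,g\,g_*(g))^2>0$. For every sufficiently large fixed $\alpha$ there are $c,C>0$ such that, for any $t_N\to\infty$ and $t_N'\ge e^{CN}$, with probability tending to one,*

$$\inf_{t_N\le t\le e^{cN}}\epsilon_g(\theta_t)\ge\epsilon_{\rm lin}-\alpha^{-1/3},\qquad\epsilon_g(\theta_{t_N'})\le\alpha^{-1/3}.$$

In the second task the teacher is a single neuron. The formula of Ref. [5] gives the test error of the trained network for an exponentially long time, but it does not give that of a posterior sample. Such a failure at equilibrium is what Ref. [9] predicts.

## III. Discussion

Under (A1)–(A3) and (SW), a Langevin run that outlasts the initial transient and has subexponential length agrees with kernel renormalisation as $N\to\infty$. Agreement between theory and simulation therefore does not show that the simulation has reached the posterior.

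The mechanism is a nucleation barrier. A unit that carries a small fraction $a^2$ of the squared norm of a backward vector costs entropy of order $a^2N$. Its non-Gaussianity gains at most of order $a^{5/2}N$. Small condensates are thus unfavourable at every load, even when large ones dominate the posterior. The constant $c$ may be small at large load, which is compatible with the condensation seen at moderate sizes in Ref. [9].

We do not treat finite learning rates, zero temperature, ReLU activations, or inputs with strongly correlated directions that violate (A3). When $S$ has several critical points, we do not determine which is selected, and we do not exclude approach to an unstable one.

## Methods

### A. Notation and standard tools

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for entrywise norms, and $\odot$ for the entrywise product. Constants $C,c$ do not depend on $N$, which is always large. The vector of outputs on the inputs under consideration is $f$. For a probability $\rho$ and a finite measure $\pi$, put

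$$H(\rho|\pi)=\int\log\frac{d\rho}{d\pi}\,d\rho,\qquad I(\rho|\pi)=\int\Big|\nabla\log\frac{d\rho}{d\pi}\Big|^2d\rho.$$

We use the following facts, in which $\gamma$ is a standard Gaussian of any dimension.

- **(T1)** Lipschitz functions are sub-Gaussian under $\gamma$, and $\|Y-\mathbb EY\|_{L^p}\le C\sqrt p\,\|\nabla Y\|_{L^p}$ for $p\ge2$. The probabilities of two sets at distance $s$ have product at most $e^{-s^2/4}$. The last statement also holds on Wiener space with the Cameron–Martin distance [18].
- **(T2)** If $\pi\propto e^{-u}\gamma$ and $u$ is $s$-Lipschitz, the quadratic Wasserstein distance from $\pi$ to $\gamma$ is at most $s$. This combines the Talagrand and log-Sobolev inequalities [19].
- **(T3)** If $I(\rho|\gamma)<\infty$ and $\mathrm{id}+\delta$ is the optimal transport map from $\rho$ to $\pi$, then [20]
$$H(\pi|\gamma)\ge H(\rho|\gamma)+\mathbb E_\rho\Big[\delta\cdot\nabla\log\frac{d\rho}{d\gamma}+\frac12|\delta|^2\Big].$$
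- **(T4)** For an event $\mathcal E$ and $s>0$, $\ s\rho(\mathcal E)\le H(\rho|\pi)+\log\big(\pi(1)+e^s\pi(\mathcal E)\big)$.

We also use Bernstein's inequality, nets, and the norm bound for matrices with independent sub-Gaussian rows [21]. The diffusion (1) is reversible for the finite measure $m$ and does not explode. Its law satisfies $\frac d{dt}H(\rho_t|m)=-I(\rho_t|m)$ [19].

*Regular inputs.* For a square matrix define

$$\|\mathsf A\|_*=\|\mathsf A\|+|\operatorname{diag}\mathsf A|+N^{-1/5}\|\mathsf A^{\rm off}\|_3\le3|\mathsf A|.$$

A family of at most $2P$ inputs is *regular* if $\|\mathsf C-\mathbb 1\|_*$ is below a fixed constant. By (A3), with probability tending to one, $\|X\|\le C$ and $|x_\mu\cdot x_\nu|\le N^{-0.49}$ for $\mu\ne\nu$. The training set is then regular. In the same way, adding $P$ fresh inputs preserves regularity, with a larger constant and with probability tending to one. We work with regular inputs from now on.

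*Coordinates.* Put $e^\ell=b^\ell/|b^\ell|$, $z^L=v$, and $z^{\ell-1}=W_\ell^\top e^\ell$ for $1\le\ell\le L$. Then $Q_\ell=|z^\ell|^2/N$ and $e^\ell=z^\ell/|z^\ell|$. Let $z=(z^1,\dots,z^L)$ and $G=(G_1,\dots,G_L)$ be independent standard Gaussians, with joint law $\hat\gamma$. Define $\theta=\Xi(z,G)$ by

$$v=z^L,\qquad W_1=G_1,\qquad W_\ell=G_\ell+e^\ell(z^{\ell-1}-G_\ell^\top e^\ell)^\top\quad(\ell\ge2). \tag{5}$$

Then $\theta$ has law $\gamma$, and it is independent of the standard Gaussian vectors $G_\ell^\top e^\ell$, $\ell\ge2$. We measure condensation by

$$a=\max_\ell\|e^\ell\|_3\in[N^{-1/6},1].$$

Let $\psi_\ell(h)=\sigma(h)-\kappa_\ell h$ and $k_\ell=\prod_{j\ge\ell}\kappa_j$, with $k_{L+1}=1$. Separating the linear part of each layer, starting from the last, gives the identity

$$f=k_1\sqrt{q_1}\,Xz^0+\sum_{\ell=1}^Lk_{\ell+1}\sqrt{q_\ell}\,F_\ell,\qquad F_{\ell,\mu}=e^\ell\cdot\psi_\ell(h^\ell(x_\mu)). \tag{6}$$

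If each $F_\ell$ is replaced by an independent $\sqrt{\nu_\ell}\,g$, then $f$ given $z$ is Gaussian with covariance (2).

### B. A priori bounds

Let $\Phi_0=X$, let $\Phi_\ell$ have rows $\phi^\ell(x_\mu)/\sqrt N$, and put $\mathsf C_\ell=\Phi_{\ell-1}\Phi_{\ell-1}^\top$. Thus $h^\ell=W_\ell\Phi_{\ell-1}^\top$ and $f=\Phi_Lv$. The true backpropagated vectors are

$$p^L_\mu=v,\qquad d^\ell_\mu=p^\ell_\mu\odot\sigma'(h^\ell_\mu),\qquad p_\mu^{\ell-1}=W_\ell^\top d_\mu^\ell/\sqrt N.$$

Let $J^\ell$ be the matrix with columns $d^\ell_\mu-k_\ell b^\ell$. Define $\Omega_\Lambda$ by the following conditions on all layers, including $\mathsf C_{L+1}$:

$$|v|,\ \|W_\ell\|\le\Lambda\sqrt N,\qquad\|\mathsf C_\ell-s_\ell\mathbb 1\|_*\le\Lambda, \tag{7}$$

$$\Lambda^{-1}\le Q_\ell\le\Lambda,\qquad\|J^\ell\|\le\Lambda\sqrt N\big(1+\max_j\|b^j\|_\infty\big). \tag{8}$$

Suppose that $\theta$ satisfies (7) and is displaced by $\delta\theta$, with $|\delta\theta|\le R\sqrt N$. We have $\delta h^\ell=\delta W_\ell(\Phi_{\ell-1}+\delta\Phi_{\ell-1})^\top+W_\ell\,\delta\Phi_{\ell-1}^\top$. Induction on $\ell$ gives

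$$|\delta h^\ell|+|\delta f|+\sqrt N\,|\delta\Phi_\ell|+\sqrt N\,|\delta\mathsf C_{\ell+1}|\le C_{\Lambda,R}\,|\delta\theta|. \tag{9}$$

In particular, (7) survives the displacement with a larger constant. It also implies $U\le CN$ and $|\nabla U|\le C\sqrt N$.

**Lemma 1.** *For every $n$ there is $\Lambda$ with $\gamma(\Omega_\Lambda^c)\le e^{-nN}$.*

*Proof.* The bounds on $v$, $W_\ell$ and $Q_\ell$ are standard. Below, $n'$ is an arbitrarily large constant.

For the Gram matrices, condition on the layers below $\ell$ and assume the bound on $\mathsf C_\ell$. The columns of $\sqrt N\Phi_\ell$ are independent, centred and $C$-sub-Gaussian, with bounded entries. By Gaussian integration by parts, the mean of $(\mathsf C_{\ell+1}-s_{\ell+1}\mathbb 1)_{\mu\nu}$ is $O(|(\mathsf C_\ell-s_\ell\mathbb 1)_{\mu\nu}|)$. Each entry fluctuates by $O(N^{-1/2})$ in $L^3$. Hence $\|\mathsf C_{\ell+1}-s_{\ell+1}\mathbb 1\|_*\le C$ with probability at least $1/2$. By (T1), except with probability $e^{-n'N}$, the matrix $W_\ell$ is within $C\sqrt N$ of one for which this holds. Such a displacement changes $\Phi_\ell$ and $\mathsf C_{\ell+1}$ by $O(1)$ in Frobenius norm.

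For $J^\ell$, use the recursion

$$J^\ell_\mu=\sigma'(h^\ell_\mu)\odot\frac{W_{\ell+1}^\top J_\mu^{\ell+1}}{\sqrt N}+k_{\ell+1}\,b^\ell\odot\psi_\ell'(h_\mu^\ell),$$

where the first term is absent for $\ell=L$. For fixed unit vectors $u,w$ it gives

$$u^\top J^\ell w=\sum_{j\ge\ell}k_{j+1}\sum_ib_i^jY_i^j,\qquad Y^j_i=\sum_\mu w_\mu\psi_j'(h^j_{i\mu})\,\xi^j_{i\mu}.$$

Here $\xi^\ell_\mu=u$, while for $j>\ell$ we have $\xi^j_\mu=W_j\zeta_\mu$ with $\zeta_\mu=\sigma'(h_\mu^{j-1})\odot\xi_\mu^{j-1}/\sqrt N$.

Fix $j$ and condition on all layers except $W_j$, assuming their norm bounds and the bound on $\mathsf C_j$. This fixes $b^j$ and $\zeta_\mu$, with $|\zeta_\mu|\le C/\sqrt N$. The vector $(\psi_j'(h^j_{i\mu}))_\mu$ is a $C$-Lipschitz function of row $i$ of $W_j$. Its mean has norm at most $C|\operatorname{diag}(\mathsf C_j-s_j\mathbb 1)|\le C$.

For $j=\ell$, the sum over $i$ therefore has mean $O(\sqrt N)$ and is $C\|b^j\|_\infty$-Lipschitz in $W_j$.

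For $j>\ell$, the $Y_i^j$ are independent, and they are centred because each is odd in its row. Moreover,

$$|\nabla Y_i^j|\le C\Big(\sum_\mu w_\mu^2(\xi^j_{i\mu})^2\Big)^{1/2}+\Big|\sum_\mu w_\mu\psi_j'(h^j_{i\mu})\,\zeta_\mu\Big|.$$

Since $\sum_\mu w_\mu^2|\zeta_\mu|^2\le C/N$, both terms have $L^p$ norm at most $C\sqrt{p/N}$. Thus $\|Y_i^j\|_{L^p}\le Cp/\sqrt N$ by (T1).

In the two cases, (T1) and Bernstein's inequality give $|\sum_ib_i^jY_i^j|\le C\sqrt N(1+\|b^j\|_\infty)$, except with probability $e^{-n'N}$. A union bound over nets of $u$ and $w$ concludes the proof. ∎

By Lemma 1 there is $n_0$ with $\gamma(U>n_0N)\le e^{-N}$. Let $\rho_t$ be the law of (1) started from $\gamma$ conditioned on $U\le n_0N$. It is within $e^{-N}$ of the true law in total variation. Invariance of $m$ gives

$$\rho_t\le2e^{n_0N}m\le2e^{n_0N}\gamma\qquad\text{for all }t. \tag{10}$$

From now on fix the $\Lambda$ that corresponds to $n=n_0+3$, and put $\mathcal B=[(8\Lambda)^{-1},8\Lambda]^L$.

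**Lemma 2.** *Except with probability $3e^{-N}$, up to time $e^N$ the path stays in $\Omega_{2\Lambda}$ and moves by at most $N^{-10}$ in any time interval of length $N^{-30}$.*

*Proof.* By (10) and a union bound, the path is in $\Omega_\Lambda$ at all multiples of $N^{-30}$ in this range. Within unit distance of $\Omega_\Lambda$ the drift is $O(N)$. The Brownian motion moves by more than $N^{-11}$ in one step with probability at most $e^{-N^2}$. Finally, a displacement of size $N^{-10}$ changes each quantity in (7) and (8) by $o(1)$. ∎

### C. Gaussian equivalence with a cubic error

For $M\ge1$, call $V(f)=\sum_\mu V_\mu(f_\mu)$ *$M$-admissible* if every $V_\mu$, $V_\mu'$ and $V_\mu''$ is $M$-Lipschitz. The next lemma concerns one layer, so we drop the index from $s_\ell$, $\psi_\ell$ and $\nu_\ell$.

**Lemma 3.** *Let $\Phi$ have dimensions $O(N)$, and let $\hat{\mathsf C}=\Phi\Phi^\top$ satisfy $\|\hat{\mathsf C}-s\mathbb 1\|_*\le C$. Let $e\in\mathbb R^N$ be a unit vector and let $|\zeta|\le C\sqrt N$. For a standard Gaussian matrix $G$, put $W=G+e(\zeta-G^\top e)^\top$ and $F=\sum_ie_i\psi(\Phi W_i)$, where $W_i$ is row $i$. Then for every $M$-admissible $V$,*

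$$\big|\log\mathbb Ee^{-V(F)}-\log\mathbb Ee^{-V(\sqrt\nu g)}\big|\le CM^3\big(N\|e\|_3^3+N^{3/5}\big).$$

*Proof.* Put $g_i=\Phi G_i$ and $\xi=\Phi(\zeta-G^\top e)$, so that $\Phi W_i=g_i+e_i\xi$. We use two interpolations, with $t\in[0,1]$:

$$F^t=\sum_ie_i\psi(g_i+te_i\xi),\qquad\tilde F^t=\sqrt t\,F^0+\sqrt{(1-t)\nu}\,g.$$

For either one, let $\langle\cdot\rangle$ be the average with weight $e^{-V}$, and let $r=-\nabla V$.

The vectors $F^t$, $\tilde F^t$ and $\xi$ are $C$-Lipschitz in $G$ and $C|e_i|$-Lipschitz in $G_i$. The function $V$ is $CM\sqrt N$-Lipschitz. By (T2), $\langle|G_i|^2+|\xi|^2\rangle\le CM^2N$. Also by (T2):

$$\text{given all other variables, }G_i\text{ is within Wasserstein distance }CM\sqrt N|e_i|\text{ of a standard Gaussian.} \tag{11}$$

A superscript $-$ denotes the value at $G_i=0$. Then $|r-r^-|\le CM|e_i||G_i|$ and $|\xi-\xi^-|\le C|e_i||G_i|$.

*First interpolation.* The derivative of $\log\mathbb Ee^{-V(F^t)}$ is

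$$\sum_ie_i^2\big\langle(r\odot\xi)\cdot\psi'(g_i+te_i\xi)\big\rangle.$$

Consider the $i$-th average. Dropping $te_i\xi$ changes it by at most $CM|e_i|\langle|\xi|^2\rangle\le CM^3N|e_i|$. Replacing $r\odot\xi$ by $r^-\odot\xi^-$ changes it by at most

$$CM|e_i|\,\big\langle|G_i|(|\xi|+\sqrt N)\big\rangle\le CM^3N|e_i|.$$

The remaining function $G_i\mapsto(r^-\odot\xi^-)\cdot\psi'(g_i)$ is $CM|\xi^-|$-Lipschitz. Its Gaussian mean is $O(M|\xi^-|)$, because $|\mathbb E\psi'(g_i)|\le C$. By (11), its average is $O(M^3N|e_i|+M^2\sqrt N)$. Summing with weights $e_i^2$ gives the required bound.

*Second interpolation.* Define

$$\tau_{\mu\nu}(g_i)=\hat{\mathsf C}_{\mu\nu}\,\hat\psi_\mu(g_{i\mu})\,\psi'(g_{i\nu}),\qquad\hat\psi_\mu(h)=\int_0^1\mathbb E\,\psi'\Big(uh+\sqrt{(1-u^2)\hat{\mathsf C}_{\mu\mu}}\,g\Big)du.$$

The functions $\hat\psi_\mu$ and $\psi'$ are bounded and Lipschitz, so $\|\tau\|\le C$. Since $\psi(g_i)$ is centred, the Gaussian covariance identity [17] shows that $\bar\tau=\mathbb E\tau$ is its covariance. The same identity gives

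$$\frac d{dt}\log\mathbb Ee^{-V(\tilde F^t)}=\frac12\sum_ie_i^2\big\langle\operatorname{Tr}[(\tau(g_i)-\nu\mathbb 1)\mathsf A]\big\rangle,\qquad\mathsf A=rr^\top-\nabla^2V.$$

In $\operatorname{Tr}[(\tau(g_i)-\bar\tau)\mathsf A]$, replacing $\mathsf A$ by $\mathsf A^-$ costs at most $CM^2\sqrt N|e_i||G_i|$. The resulting function of $G_i$ has Gaussian mean zero. It is $CM^2\sqrt N$-Lipschitz, because $\|r^-\|_\infty\le M$, $\|\hat{\mathsf C}\|\le C$, and $\nabla^2V$ is diagonal. By (11), this part of the $i$-th average is $O(M^3N|e_i|)$.

The remaining part is at most $CM^2\|\bar\tau-\nu\mathbb 1\|_1$. Put $\varepsilon_\mu=|\hat{\mathsf C}_{\mu\mu}-s|$, so that $|\varepsilon|\le C$. The diagonal entries of $\bar\tau-\nu\mathbb 1$ are $O(\varepsilon_\mu)$. An off-diagonal entry is an odd function of $\hat{\mathsf C}_{\mu\nu}$. Its first derivative at zero is $O(\varepsilon_\mu\varepsilon_\nu)$, and its third derivative is bounded by $\|\sigma'''\|_\infty^2$. Hence

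$$\|\bar\tau-\nu\mathbb 1\|_1\le C\big(\|\varepsilon\|_1+|\hat{\mathsf C}|\,|\varepsilon|^2+\|\hat{\mathsf C}^{\rm off}\|_3^3\big)\le CN^{3/5}.\qquad∎$$

### D. The partition function at fixed backward vectors

The quadratic loss is not admissible. Define $U_M$ by replacing $u^2/2$ in (1) with the even function that vanishes at zero and has second derivative $\min(1,(M+1-|u|)_+)$. Then $U_M$ is convex in $f$ and $CM$-admissible. It satisfies

$$0\le U-U_M\le\tfrac\beta2\,d_M^2,\qquad d_M=\operatorname{dist}\big(\mathbf y-f,[-M,M]^P\big).$$

Put $Z(z)=\mathbb E_Ge^{-U}$ and $Z_M(z)=\mathbb E_Ge^{-U_M}$. Define $\Psi$ by $S=\sum_\ell(Q_\ell-1-\log Q_\ell)+2\Psi/N$. Then $e^{-\Psi}$ is the average of $e^{-U}$ over $f\sim\mathcal N(0,K)$.

**Proposition 2.** *With probability tending to one over the data, the following hold for all $z$ with $Q\in\mathcal B$ and all $M\ge1$:*

$$\log Z_M(z)\ge-\Psi-CM^3(Na^3+N^{3/5}), \tag{12}$$

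$$\log Z(z)\le-\Psi+C(Na^{5/2}+N^{3/4}). \tag{13}$$

*Moreover, for every $\eta>0$ there are $a_\eta,c_\eta>0$ such that $a\le a_\eta$ implies*

$$\mathbb E_G\big[e^{-U};\ \theta\in\Omega_{4\Lambda},\ |\epsilon_g(\theta)-\bar\epsilon_g(Q)|>\eta\big]\le e^{-\Psi-c_\eta N}. \tag{14}$$

*Proof. Step 1: replacing all layers.* Let $V$ be $M$-admissible on a regular family of inputs, with $0\le V\le C(N+|f|^2)$. We claim that

$$\big|\log\mathbb E_Ge^{-V(f)}-\log\mathbb Ee^{-V(K^{1/2}g)}\big|\le CM^3(Na^3+N^{3/5}). \tag{15}$$

Represent $W_1$ in the same form as the other layers in (5), using an independent Gaussian $z^0$. In (6), replace $F_L,\dots,F_1$ in this order by independent Gaussians. At the step for $F_\ell$, the matrix $G_\ell$ enters only through $F_\ell$. Lemma 3 therefore applies conditionally on everything else, provided $\|\mathsf C_\ell-s_\ell\mathbb 1\|_*\le C$ and $|z^0|\le C\sqrt N$.

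These conditions fail with probability at most $e^{-nN}$, where $n$ can be as large as we wish. Indeed, Lemma 1 applies to the weights $G$, we have $|W_j-G_j|\le|z^{j-1}|+\|G_j\|$, and (9) transfers the bounds to $W$.

Since $F_\ell=\sqrt N\Phi_\ell e^\ell-\kappa_\ell\Phi_{\ell-1}z^{\ell-1}$, each intermediate output has norm at most $C\sqrt N$ with probability at least $1/2$. Each intermediate partition function is thus at least $e^{-CN}$. For large $n$, discarding the exceptional events changes it by a factor of at most two. This proves (15). Inequality (12) follows because $U_M\le U$.

*Step 2: residuals of the Gaussian model.* Let $\bar r=(T+K)^{-1}\mathbf y$. For a set $\mathcal I$ of $k$ indices, block inversion gives

$$|\bar r_{\mathcal I}|\le\beta\,|\mathbf y_{\mathcal I}-X_{\mathcal I}\hat w|.$$

Here $x\mapsto\hat w\cdot x$ is the predictor (4) built from the other examples, and $|\hat w|\le C\sqrt N$. Given those examples, the variables $x_\mu\cdot\hat w$, $\mu\in\mathcal I$, are independent and $C$-sub-Gaussian. Hence $|\bar r_{\mathcal I}|^2\le Ck\log(eP/k)$, except with probability $(eP/k)^{-20k}$.

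Take a union bound over $\mathcal I$ and over a grid of mesh $1/N$ for $(A,B)$. The vector $\bar r$ is $C\sqrt N$-Lipschitz in $(A,B)$. So with probability tending to one, for all $Q\in\mathcal B$, the $k$-th largest $\bar r_\mu^2$ is at most $C\log(eP/k)$. In particular $\sum_\mu e^{c\bar r_\mu^2}\le CP$.

*Step 3: removing the truncation.* Let $\pi_Q\propto e^{-U}\mathcal N(0,K)$. Under $\pi_Q$, the vector $\mathbf y-f$ is Gaussian with mean $T\bar r$ and covariance $TK(T+K)^{-1}\preceq(1-c)T$. Step 2 gives $\pi_Q(d_M^2)\le CNe^{-cM^2}$. As $d_M$ is 1-Lipschitz, it exceeds its mean by $s$ with probability at most $e^{-\beta s^2/2(1-c)}$. Therefore, for some fixed $p>1$,

$$\pi_Q\big(e^{p(U-U_M)}\big)\le C\exp\big(CNe^{-cM^2}\big). \tag{16}$$

Now use $Z\le Z_M$, (15) and (16), with $M=a^{-1/6}\le N^{1/36}$. This proves (13).

*Step 4: the test error.* For $\theta\in\Omega_{4\Lambda}$, the function $f_\theta$ is odd and $C\sqrt N$-Lipschitz in $x$. Thus $y-f_\theta(x)$ is $C$-sub-Gaussian, and so is $y-\Gamma(x)-\Sigma(x)g$. We can therefore replace the square in $\epsilon_g$ and $\bar\epsilon_g$ by a fixed smooth, compactly supported function $\varphi$, changing each by at most $\eta/8$.

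Draw $P$ fresh examples, extend $K$ and $\pi_Q$ to them, and let $\hat\varphi$ be the average of $\varphi(y_\mu-f_\mu)$ over them. Fix any $\theta$ in the event (14). By Chebyshev's inequality, with probability at least $1/2$ the enlarged family is regular and $|\hat\varphi-\pi_Q(\hat\varphi)|\ge\eta/2$. By Fubini's theorem, it suffices to bound the weight of this last event for each regular enlarged family.

Apply (15) to $V=U_M\mp tP\hat\varphi+tP\|\varphi\|_\infty$, with $0<t\le1$ and $M=a^{-1/6}$. Hölder's inequality, (16), and Gaussian concentration under $\pi_Q$ give

$$\mathbb E_G\,e^{-U\pm tP(\hat\varphi-\pi_Q(\hat\varphi))}\le\exp\big[-\Psi+C_\eta(t^2N+Na^{5/2}+N^{3/4})\big].$$

Choose first $t$ and then $a_\eta$ small. Markov's inequality gives (14). ∎

### E. Curvature of the energy

Put $\lambda=\log^2N$ and $r=\beta(\mathbf y-f)$. The delocalised set $\mathcal D_\lambda$ is defined by

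$$\|\mathbf y-f\|_\infty\le\lambda,\qquad\|b^\ell\|_\infty\le\lambda,\qquad\max_\mu\|p^\ell_\mu\|_\infty\le\lambda^{L+1-\ell}\qquad(1\le\ell\le L).$$

**Lemma 4.** *(a) Suppose that $\theta$ satisfies (7) and $\|r\|_\infty\max_{\ell,\mu}\|p_\mu^\ell\|_\infty\le\sqrt N$. Then*

$$-C|\delta\theta|^2\le U(\theta+\delta\theta)-U(\theta)-\nabla U(\theta)\cdot\delta\theta\le C|\delta\theta|^2.$$

*The lower bound holds for all $\delta\theta$, and the upper bound for $|\delta\theta|\le\sqrt N$.*

*(b) Let $\theta\in\Omega_{4\Lambda}\cap\mathcal D_{4\lambda}$ and $M=4\lambda$. If $\delta v=0$ and $\delta W_\ell^\top b^\ell=0$ for $\ell\ge2$, then*

$$U_M(\theta+\delta\theta)\ge U(\theta)+\nabla U(\theta)\cdot\delta\theta-\tfrac14|\delta\theta|^2.$$

*Proof.* Telescoping through the layers gives an exact formula for the remainder $\mathcal R_\mu=\delta f_\mu-\nabla f_\mu\cdot\delta\theta$:

$$\mathcal R_\mu=\frac{\delta v\cdot\delta\phi^L_\mu}{\sqrt N}+\frac1{\sqrt N}\sum_\ell p_\mu^\ell\cdot\big(\delta\phi_\mu^\ell-\sigma'(h_\mu^\ell)\odot\delta h_\mu^\ell\big)+\frac1N\sum_{\ell\ge2}(\delta W_\ell^\top d_\mu^\ell)\cdot\delta\phi_\mu^{\ell-1}.$$

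The vectors $p$ and $d$ are evaluated at $\theta$. Let $|\delta\theta|\le R\sqrt N$, and use (9) together with $|r|,|d^\ell_\mu|\le C\sqrt N$. The first and third terms contribute at most $C_R|\delta\theta|^2$ to $|r\cdot\mathcal R|$. The second contributes at most

$$C_RN^{-1/2}\|r\|_\infty\max_{\ell,\mu}\|p^\ell_\mu\|_\infty\,|\delta\theta|^2.$$

The middle expression in (a) equals $\frac\beta2|\delta f|^2-r\cdot\mathcal R$, which proves (a) for $|\delta\theta|\le\sqrt N$.

In (b) the first term vanishes, and in the third we may replace $d^\ell_\mu$ by $J_\mu^\ell$. The third term then contributes at most $C_RN^{-1}\|r\|_\infty\max_\ell\|J^\ell\|\,|\delta\theta|^2$. By (8),

$$|r\cdot\mathcal R|\le C_R\,\lambda^{L+1}N^{-1/2}|\delta\theta|^2.$$

The functions $U_M$ and $U$ agree to first order at $\theta$. Convexity in $f$ gives $U_M(\theta+\delta\theta)\ge U(\theta)-r\cdot\delta f$, which proves (b) for $|\delta\theta|\le R\sqrt N$.

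For larger displacements, both lower bounds follow from $U,U_M\ge0$, $U(\theta)\le CN$ and $|\nabla U(\theta)|\le C\sqrt N$. In (b) we take $R$ to be a large constant. ∎

### F. Delocalisation at bounded times

**Lemma 5.** *Fix $t_0$. With probability tending to one over the data, the conditional probability that $\theta_t$ leaves $\mathcal D_{2\lambda}$ before $t_0$ is at most $N^{-40}$.*

*Proof.* Constants may depend on $t_0$ in this proof. For $t\le t_0$, let $\mathcal G_t$ be the event that the data are regular, that the path is in $\Omega_{2\Lambda}$ on $[0,t]$, and that it is in $\mathcal D_{2\lambda}$ on $[0,t)$. We show that $\mathbb P(\mathcal G_t,\ \theta_t\notin\mathcal D_\lambda)$ is smaller than every power of $N$, uniformly in $t$. The lemma then follows from Lemma 2, a union bound over the multiples of $N^{-30}$, and Markov's inequality.

*Backward vectors.* Fix the data. For two points covered by Lemma 4(a), adding the two lower bounds gives

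$$(\nabla U(\theta')-\nabla U(\theta))\cdot(\theta'-\theta)\ge-C|\theta'-\theta|^2. \tag{17}$$

By Gronwall's inequality, on $\mathcal G_t$ the point $\theta_t$ is a $C$-Lipschitz function of the initial condition and the noise, in the Cameron–Martin distance.

Changing the sign of all weights entering and leaving unit $i$ of layer $\ell$ is a symmetry of the dynamics and of $\mathcal G_t$. It reverses $b^\ell_i$ and $p^\ell_{i\mu}$. Proceed downwards from $\ell=L$, restricting to the symmetric event that the bounds on $p^j$, $j>\ell$, hold at time $t$. For two such points at distance at most $\sqrt N$, the backward recursions give

$$|\delta b^\ell|\le C|\delta\theta|,\qquad|\delta p_\mu^\ell|\le C\lambda^{L-\ell}|\delta\theta|. \tag{18}$$

Within this event, the sets $\{p^\ell_{i\mu}>\lambda^{L+1-\ell}\}$ and $\{p^\ell_{i\mu}<-\lambda^{L+1-\ell}\}$ have equal probability and lie at distance at least $c\lambda$. By (T1), each has probability at most $e^{-c\lambda^2}$. The same argument applies to $b_i^\ell$.

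*Residuals.* Let $\theta'$ solve (1) with the same initial condition and noise, but without example $\mu$. It is independent of that example. Put $\zeta_s=|f_{\theta'_s}(x_\mu)|$ if $\theta_s'$ satisfies the weight bounds in (7) with constant $3\Lambda$, and $\zeta_s=0$ otherwise. By (A3), $\zeta_s$ is $C$-sub-Gaussian. So, except with probability $e^{-c\log^3N}$,

$$\zeta_t+\int_0^{t_0}\zeta_s\,ds\le\log^{3/2}N.$$

On $\mathcal G_t$, and as long as $|\theta_s-\theta_s'|\le\lambda$, estimates (9) and (18) show that Lemma 4(a) applies at both points. The omitted term of the drift has norm at most $C(1+\zeta_s)$ at $\theta_s'$. By (17),

$$\frac d{ds}|\theta_s-\theta'_s|\le C|\theta_s-\theta'_s|+C(1+\zeta_s).$$

The distance thus stays below $C\log^{3/2}N<\lambda$ up to time $t$. Hence $|y_\mu-f_{\theta_t}(x_\mu)|\le C\log^{3/2}N\le\lambda$. A union bound over $\ell$, $i$ and $\mu$ concludes the proof. ∎

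### G. Small entropy production implies local equilibrium

Put $\hat m=e^{-U\circ\Xi}\hat\gamma$. By Stirling's formula, for $Q\in\mathcal B$ the Gaussian density of the radii $(|z^\ell|)_\ell$ is

$$\exp\Big[-\frac N2\sum_\ell(Q_\ell-1-\log Q_\ell)+O(\log N)\Big]. \tag{19}$$

**Proposition 3.** *Let the data satisfy Proposition 2. Let $\rho$ be a law of $(z,G)$ supported where $\Xi\in\Omega_{4\Lambda}\cap\mathcal D_{4\lambda}$ and $\|G_\ell\|\le C\sqrt N$. If $I(\rho|\hat m)\le\iota N$, then*

$$\mathbb E_\rho|DS(Q)|^2\le C\iota+o(1),\qquad H(\rho|\hat m)\le\frac N2\mathbb E_\rho S(Q)+(C\iota+o(1))N. \tag{20}$$

*Proof.* On the support we have $a^3\le C\lambda/\sqrt N$. Let $\rho^z$ be the conditional law of $G$, and put

$$\mathcal F(z)=H(\rho^z|\gamma)+\mathbb E[U|z],\qquad I_G(z)=\mathbb E\Big[\Big|\nabla_G\log\frac{d\rho}{d\hat m}\Big|^2\,\Big|\,z\Big].$$

Then $\mathbb EI_G\le\iota N$.

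*Step 1: the fast variables.* At fixed $z$, the map $\Xi$ is affine and 1-Lipschitz in $G$. Its increments satisfy the constraints of Lemma 4(b). Let $\mathrm{id}+\delta$ transport $\rho^z$ optimally to $e^{-U_M}\gamma/Z_M(z)$, with $M=4\lambda$. Adding (T3) and Lemma 4(b) gives

$$-\log Z_M(z)\ge\mathcal F(z)+\mathbb E\Big[\delta\cdot\nabla_G\log\frac{d\rho}{d\hat m}+\frac14|\delta|^2\,\Big|\,z\Big]\ge\mathcal F(z)-I_G(z).$$

By (12),

$$\mathcal F(z)\le\Psi+I_G(z)+o(N). \tag{21}$$

*Step 2: the mean force on the slow variables.* Put $\mathbf g(z)=\mathbb E[\nabla_zU|z]$. Let $|u|\le c\sqrt N$, so that $Q(z+u)\in\mathcal B$. In this range, the first and second $z$-derivatives of (5) are $O(1)$ and $O(N^{-1/2})$. Lemma 4(a) and $|\nabla U|\le C\sqrt N$ give

$$U(z+u,G)\le U(z,G)+\nabla_zU\cdot u+C|u|^2.$$

Use $\rho^z$ as a trial law in the Gibbs variational principle at $z+u$. This yields

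$$-\log Z(z+u)\le\mathcal F(z)+\mathbf g\cdot u+C|u|^2.$$

On the other hand, $a(z+u)\le a(z)+C|u|/\sqrt N$, and the $z$-Hessian of $\Psi$ is bounded on $\mathcal B$. So (13) gives

$$-\log Z(z+u)\ge\Psi+\nabla_z\Psi\cdot u-C|u|^2-o(N).$$

Combining these two bounds with (21),

$$(\nabla_z\Psi-\mathbf g)\cdot u\le C|u|^2+I_G(z)+o(N).$$

Both $\mathbf g$ and $\nabla_z\Psi$ are $O(\sqrt N)$. We may therefore take $u$ to be a small fixed multiple of $\nabla_z\Psi-\mathbf g$, which gives

$$|\mathbf g-\nabla_z\Psi|^2\le CI_G(z)+o(N). \tag{22}$$

*Step 3: the slow variables.* Let $\bar\rho$ be the law of $z$, and let $\pi=e^{-\Psi}\gamma$. Then

$$\nabla\log\frac{d\bar\rho}{d\pi}=\mathbb E\Big[\nabla_z\log\frac{d\rho}{d\hat m}\,\Big|\,z\Big]-\mathbf g+\nabla_z\Psi.$$

By (22), $I(\bar\rho|\pi)\le\iota'N$ with $\iota'=C\iota+o(1)$.

Integrating by parts against the vector field $(D_\ell S)\,z^\ell$ gives

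$$\mathbb E\Big[(D_\ell S)\,z^\ell\cdot\nabla_{z^\ell}\log\frac{d\bar\rho}{d\pi}\Big]=N\,\mathbb E(D_\ell S)^2+O(1).$$

The Cauchy–Schwarz inequality now yields the first bound in (20).

For the second bound, split $H(\bar\rho|\gamma)$ into angular and radial parts. Given the radii, both $\pi$ and $\gamma$ are uniform on a product of spheres with radii of order $\sqrt N$. Its log-Sobolev constant is $O(1)$ [19], so the angular part is at most $C\iota'N$.

Let $p$ be the Lebesgue density of the radii under $\bar\rho$. The radial density of $\pi$ has logarithmic gradient $O(\sqrt N)$ on $\mathcal B$, so $p$ has Fisher information at most $C(1+\iota')N$. The Euclidean log-Sobolev inequality in dimension $L$ [19] gives $\int p\log p\le C\log(C(1+\iota')N)$. With (19), we obtain

$$H(\bar\rho|\gamma)\le\frac N2\,\mathbb E\sum_\ell(Q_\ell-1-\log Q_\ell)+C\iota'N+o(N).$$

Finally, $H(\rho|\hat m)=H(\bar\rho|\gamma)+\mathbb E\mathcal F(z)$, and (21) completes the proof. ∎

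### H. Proof of Theorem 1

Fix data that satisfy Proposition 2 and Lemma 5.

*The law at time $t_*$.* Let $\rho_*=t_0^{-1}\int_0^{t_0}\rho_t\,dt$. By (10) and $m\le\gamma$, we have $0\le H(\rho_t|m)\le CN$. The entropy production identity and the convexity of $I$ give $I(\rho_*|m)\le CN/t_0$.

Lift $\rho_*$ to the law $\hat\rho=(\frac{d\rho_*}{dm}\circ\Xi)\,\hat m$. Consider the set where $\Xi\in\Omega_{2\Lambda}\cap\mathcal D_{2\lambda}$ and $|G_\ell^\top e^\ell|\le2\sqrt N$ for $\ell\ge2$. By Lemmas 2 and 5, its complement has $\hat\rho$-probability at most $N^{-30}$. Let $\chi=(1-N^{10}\operatorname{dist})_+$, where the distance is taken to this set, and let $\rho\propto\chi^2\hat\rho$.

The law $\rho$ has the support required in Proposition 3. On that support $\Xi$ has a bounded derivative, so

$$I(\rho|\hat m)\le C\,I(\rho_*|m)+C\int|\nabla\chi|^2d\hat\rho\le CN/t_0+o(1).$$

Under $\rho$, the law of $\Xi$ is within $o(1)$ of that of $\theta_{t_*}$ in total variation.

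*A transfer principle.* Let $m'$ be the restriction of $e^{NS/2}\hat m$ to $\{Q\in\mathcal B,\ a\le N^{-1/8}\}$. By (13) and (19), its mass is at most $e^{o(N)}$. By (20), $H(\rho|m')\le(C/t_0+o(1))N$. Extend both measures to paths by running (1) from $\Xi$, which leaves their relative entropy unchanged. Then (T4) gives, for every event $\mathcal E$ and every fixed $c>0$,

$$m'(\mathcal E)\le e^{-cN}\quad\Longrightarrow\quad\rho(\mathcal E)\le\frac C{c\,t_0}+o(1). \tag{23}$$

*Part (i).* The bound on $DS$ follows from (20) and Markov's inequality. The bound on the test error follows from (14), (19) and (23).

*Part (ii).* For small $\eta'$, only stable points in $\mathcal B$ are relevant. Distinct $\Delta$-stable points are more than $\Delta$ apart, so there are boundedly many. Fix one of them, $Q^*$.

The functions $S$ and $\bar\epsilon_g$ are $C$-Lipschitz on $\mathcal B$. Choose $\eta_1\le\min(\eta,\Delta)/2$ so that $\bar\epsilon_g$ varies by at most $\eta/3$ over distance $\eta_1$. For $\varepsilon>0$, define two subsets of $\Omega_{2\Lambda}$:

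$$\mathcal A=\{|Q-Q^*|\le2\eta_1,\ a\le2\varepsilon\},$$

$$\mathcal A'=\{|Q-Q^*|\le\eta_1,\ a\le\varepsilon,\ |\epsilon_g-\bar\epsilon_g(Q)|\le\eta/3\}.$$

Under $e^{-\Psi}\gamma$, the directions $e^\ell$ are uniform and independent of $Q$. The function $\|e\|_3$ is 1-Lipschitz and has mean $o(1)$. So $a>\varepsilon$ has conditional probability at most $Le^{-\varepsilon^2N/4}$. If $2\varepsilon\le a_{\eta/3}$, then stability, (13), (14) and (19) give

$$m(\mathcal A\setminus\mathcal A')\le e^{-NS(Q^*)/2+o(N)}\Big[e^{C\varepsilon^{5/2}N}\big(e^{-\Delta\eta_1^2N/2}+e^{-\varepsilon^2N/4}\big)+e^{-c_{\eta/3}N}\Big].$$

The constant $C$ does not depend on $\varepsilon$. Since $5/2>2$, we can fix $\varepsilon$ so small that, for some $c\in(0,1)$,

$$m(\mathcal A\setminus\mathcal A')\le e^{-NS(Q^*)/2-4cN}. \tag{24}$$

Let $\mathcal E$ be the event that the path starts with $|Q-Q^*|\le\eta'$ and lies in $\mathcal A\setminus\mathcal A'$ at some multiple of $N^{-30}$ in $[0,e^{cN}]$. Choose $\eta'\le\eta_1$ so small that $S\le S(Q^*)+2c$ at these starting points. Invariance of $m$, a union bound and (24) give

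$$m'(\mathcal E)\le e^{NS(Q^*)/2+cN}\cdot2N^{30}e^{cN}\cdot m(\mathcal A\setminus\mathcal A')\le e^{-cN}.$$

By (23), the event $\mathcal E$ has probability at most $C/t_0+o(1)$ for the path started at $t_*$.

Suppose now that $|Q(\theta_{t_*})-Q^*|\le\eta'$, that $\mathcal E$ fails, and that the conclusions of Lemmas 2 and 5 hold. The path starts in $\mathcal A$, and hence in $\mathcal A'$. Whenever it is in $\mathcal A'$ at one grid time, Lemma 2 places it in $\mathcal A$ at the next, and hence again in $\mathcal A'$. Between grid times, $Q$ and $\epsilon_g$ change by $o(1)$. The path is therefore $\eta$-close to $Q^*$ throughout.

*Part (iii).* Under (SW), the first bound in (20) gives $|Q(\theta_{t_*})-Q^*|\le\eta'$, except with probability $C/t_0+o(1)$. Apply (ii), note that $t_N\ge t_0$ for large $N$, and let $t_0\to\infty$. ∎

### I. Proof of Proposition 1

Let $w_j\ge T$ be the eigenvalues of $T+K$, and let $\hat y_j$ be the components of $\mathbf y$ in an eigenbasis of $\mathsf C$. Each $w_j$ is a multi-affine polynomial in $Q$ with non-negative coefficients. Hence $\log w_j$ is convex in $\log Q$, and $\Pi_{j\ell}=D_\ell\log w_j$ lies in $[0,1]$. We have

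$$D_\ell S=Q_\ell-1+\frac1N\sum_j\Pi_{j\ell}\Big(1-\frac{\hat y_j^2}{w_j}\Big). \tag{25}$$

If $|DS|\le1/4$, then (25) bounds every $Q_\ell$ from above. Then $\Pi_{j\ell}\le CQ_\ell$, and (25) bounds $Q_\ell$ from below. So $\{|DS|\le1/4\}$ lies in a fixed box. Since $S$ attains its minimum, (SW) follows whenever $S$ is uniformly convex in $\log Q$ on such a box.

*(a)* The summand in (25) is $\Pi_j-\Pi_j(1-\Pi_j)\hat y_j^2/T$. For $Q\ge T/\nu_1$, all $\Pi_j$ are at least $1/2$, so each summand is increasing and $DS$ has slope at least one.

For $Q\le T/\nu_1$, we have $1-\Pi_j\ge1/(2\omega)$ and $\Pi_j\ge\Pi_{\max}/\omega$. The sum is then at most $\Pi_{\max}\big(P-|\mathbf y|^2/(2\omega^2T)\big)$, which is non-positive with probability tending to one. Thus $DS\le Q-1\le-1/2$ in this range.

So $DS$ has a single zero $Q^*$, has the sign of $Q-Q^*$, and satisfies $|DS|\ge\min(1/2,|Q-Q^*|)$. This gives (SW).

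*(b)* If $\alpha\le1/4$ and $|DS|\le1/4$, then (25) gives $Q_\ell\ge1/2$. Hence $w_j\ge\nu_L/2$ and $Q_\ell\le5/4+C\alpha$. On this box, the data terms of $S$ have Hessian $O(\alpha)$ in $\log Q$, with constants that depend only on $\sigma$, $L$ and $y_{\max}$. The first term of $S$ has Hessian at least $1/2$, so $S$ is uniformly convex for small $\alpha$.

*(c)* Put $\xi=Xu$. Up to $o(1)$ in operator norm, $\mathsf C=\xi\xi^\top+\mathsf W$, where $\mathsf W$ is a normalised Wishart matrix independent of $(\xi,\mathbf y)$. In probability, $|\xi|=O(1)$ and $\xi\cdot\mathbf y=o(\sqrt N)$.

The matrix $\mathsf R=(T+B+A\mathsf W)^{-1}$ is rotation invariant in law. Therefore $\mathbf y^\top\mathsf R\mathbf y=\bar y^2\operatorname{Tr}\mathsf R+o(N)$ and $\mathbf y^\top\mathsf R\xi=o(\sqrt N)$, where $\bar y^2=|\mathbf y|^2/P\le T$. The Sherman–Morrison formula gives

$$S=\sum_\ell(Q_\ell-1-\log Q_\ell)+\frac1N\sum_j\Big(\log\beta w_j+\frac{\bar y^2}{w_j}\Big)+o(1).$$

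Third derivatives are bounded on the box, so the error is also $o(1)$ in $C^2$. The function $s\mapsto s+\bar y^2e^{-s}$ is convex, and it is increasing for $e^s\ge T$. The sum over $j$ is thus convex in $\log Q$, and $S$ is uniformly convex on the box. ∎

### J. Proof of Theorem 2

Let $Z=m(1)$ and let $\pi=m/Z$ be the posterior.

*Part (i).* We have $Z\ge e^{-n_0N}/2$, and $u_t=d\rho_t/d\pi$ is at most $2e^{n_0N}$ by (10). Apply Lemma 1 with $n=3n_0+3$, obtaining a set $\Omega'$, and put $\chi=(1-\operatorname{dist}(\cdot,\Omega'))_+$. On the support of $\chi$ we have $U\le CN$. The Gaussian Poincaré inequality for $\chi u_t$ gives

$$\operatorname{Var}_\pi u_t\le\frac{\operatorname{Var}_\gamma u_t}Z\le\frac CZ\Big(\int\chi^2|\nabla u_t|^2d\gamma+\|u_t\|_\infty^2e^{-nN}\Big)\le e^{CN}\int|\nabla u_t|^2d\pi+e^{-2N}.$$

Since $\frac d{dt}\operatorname{Var}_\pi u_t=-2\int|\nabla u_t|^2d\pi$, the variance is at most $2e^{-2N}$ for all $t\ge e^{C'N}$. This proves (i).

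*Part (ii), the plateau.* In the first task $g_*\not\equiv0$, because $\sigma^{\circ L}(\xi)$ and $\sigma^{\circ L}(2\xi)$ are distinct functions with the same non-zero limit at infinity. In both tasks $g_*$ is bounded and non-zero, so $\epsilon_{\rm lin}>0$.

Condition (SW) holds in the first task by Proposition 1(c). In the second it holds by Proposition 1(a), since $\omega\le C\alpha$. The predictor $\Gamma$ is linear in $x$, so $\bar\epsilon_g(Q)\ge\epsilon_{\rm lin}-o(1)$ for every $Q$. Theorem 1(iii) with $\eta=\alpha^{-1/3}/2$ gives the first inequality.

*Part (ii), equilibrium.* In this paragraph constants do not depend on $\alpha$. The teacher is represented exactly using the first two units of each layer. Take the first two rows of $W_1$ to be $\sqrt Nu$ and $2\sqrt Nu$. Take the first two rows of the other $W_\ell$ to be $\sqrt N$ times the first two coordinate vectors. Take $v=\sqrt N(c_1,c_2,0,\dots,0)$, with $(c_1,c_2)=(1,0)$ in the second task.

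Require these $2L+1$ vectors to lie within $\delta\sqrt N$ of the stated values. For $\delta\le1$, this has prior probability at least $(c\delta)^{CN}$. We have $\|X\|\le C\sqrt\alpha$ with probability tending to one. With conditional probability at least $1/2$ over the remaining rows, $\|\Phi_\ell\|\le C\sqrt\alpha\,(1+\|\Phi_{\ell-1}\|)$ for all $\ell$. Propagating the errors through the two units then gives $|f-\mathbf y|\le\alpha^C\delta\sqrt N$. Choosing $\delta=\alpha^{-C}\sqrt T$ makes $U\le N$, and therefore

$$Z\ge e^{-CN\log\alpha}. \tag{26}$$

Let $\epsilon_1(\theta)=\mathbb E\min(1,(y-f_\theta(x))^2)$. Since $\beta\ge1$, the average of $e^{-U(\theta)}$ over the data is at most $e^{-P\epsilon_1(\theta)/3}$. By Markov's inequality and (26), a posterior sample satisfies $\epsilon_1\le C\log\alpha/\alpha$ with probability tending to one.

Also by (26), a posterior sample satisfies $|v|,\|W_\ell\|\le C\sqrt{N\log\alpha}$ with probability tending to one. Then $\mathbb E(y-f_\theta(x))^4\le(\log\alpha)^C$ by (A3). Hence, for large $\alpha$,

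$$\epsilon_g\le\epsilon_1+\big(\epsilon_1\,\mathbb E(y-f_\theta(x))^4\big)^{1/2}\le\alpha^{-1/3}.$$

Part (i) transfers this bound to $\theta_{t'_N}$. ∎
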